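# Laplace from Gaussian: The Randomized Complexity of Learning Sparse Max-Margin Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse max-margin models are commonly learned by calling a solver for the Gaussian-prior model repeatedly and changing the prior between calls. The variational algorithm for Laplace maximum entropy discrimination Markov networks works this way, as do reweighted least squares, splitting methods and proximal interior-point methods. We determine, up to logarithmic factors, how many calls the best such method needs. The method may be randomized, may compute without limit, may choose any factorized Gaussian prior, and receives exact answers. For a network with $K$ features we prove the following. 1) Solving the $L_1$-regularized problem to accuracy $\epsilon$ requires $\Omega(\min\{(K/(\epsilon\ln K))^{1/3},(K/\ln K)^{1/2}\})$ calls. 2) A deterministic method matches this bound up to logarithms, so randomization gives no polynomial saving at any accuracy. 3) Solving the Laplace model to within one nat takes $\tilde\Theta(\sqrt K)$ calls. 4) For $L_\alpha$ penalties with $1\le\alpha<2$, a factor-two approximation requires $\tilde\Omega(K^{(2-\alpha)/(2+\alpha)})$ calls. The lower bounds hold even if the learner only has to shortlist a small constant fraction of the features that includes the relevant ones.

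## 1. Introduction

Maximum entropy discrimination (Jaakkola et al., 1999) learns the distribution over weights that is closest to a prior among those meeting margin constraints in expectation. Zhu and Xing (2009) extended it to structured prediction under the name MaxEnDNet. With a Gaussian prior, their model is the max-margin Markov network (M³N) of Taskar et al. (2003), for which good solvers exist. With a Laplace prior, it is a smooth relative of the $L_1$-regularized M³N, which suppresses irrelevant features but is harder to train.

The practical appeal of their framework is that the second model can be learned with a solver for the first. Their algorithm trains an M³N under a diagonal Gaussian prior, updates the variances, and repeats. Three iterations were enough in their first experiments. They gave no bound on the number of iterations, which leaves a basic question: *how many Gaussian models does one Laplace model cost?*

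The literature on regression suggests two answers. Interior-point methods reach high accuracy with about $\sqrt K$ weighted least-squares solves (Renegar, 1988). Width reduction reaches constant accuracy with about $K^{1/3}$ (Christiano et al., 2011; Ene and Vladu, 2019). There are reasons to hope for less. An M³N solver handles all the margin inequalities exactly, so only a separable penalty is left to the outer loop. The learner may also probe the solver with random priors, and random probes underlie the iteration bounds of Lee and Sidford (2014).

In this paper we show that both exponents are unavoidable, even for randomized learners with exact answers, and we find the transition between them. The number of calls needed for accuracy $\epsilon$ is

$$\tilde\Theta\big(\min\{(K/\epsilon)^{1/3},\ \sqrt K\}\big).$$

The usual route to a randomized lower bound is to rotate a hard instance at random, so that the learner almost never correlates with a direction it has not been shown. That route is closed here. The $L_1$ penalty fixes the coordinates, the hidden directions are sparse, and a learner can find them by luck. The learner also chooses the metric of each call, with no limit on its conditioning. Our proof has three ingredients. A chain of margin constraints halts the solver under most calls, whatever their conditioning. A polytope limits the size of probes while still containing the large sparse solution. Finally, a simulation with rollback allows lucky guesses and charges for them.

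Section 2 fixes notation, and Section 3 defines the model and states the results. Section 4 constructs the hard networks, and Section 5 analyzes an arbitrary learner on them. Section 6 reviews earlier work, and Section 7 concludes. The appendices prove the matching upper bound and the corollaries.

## 2. Preliminaries

A Markov network scores an output $\mathbf y$ from a finite set, given an input $\mathbf x$, by $f_0(\mathbf x,\mathbf y)+w^\top\mathbf f(\mathbf x,\mathbf y)$. Here $w\in\mathbb R^K$ is learned and $f_0$ is a fixed base potential. For training pairs $(\mathbf x^i,\mathbf y^i)$ and a label loss $\Delta\ell_i$, put

$$\Delta\mathbf f_i(\mathbf y)=\mathbf f(\mathbf x^i,\mathbf y^i)-\mathbf f(\mathbf x^i,\mathbf y),\qquad b_i(\mathbf y)=\Delta\ell_i(\mathbf y)-f_0(\mathbf x^i,\mathbf y^i)+f_0(\mathbf x^i,\mathbf y).$$

Eliminating the slack variables gives the training loss

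$$R(w)=\sum_iC_i\max\Big\{0,\ \max_{\mathbf y\ne\mathbf y^i}\big[b_i(\mathbf y)-w^\top\Delta\mathbf f_i(\mathbf y)\big]\Big\},\qquad C_i\in(0,\infty].$$

The value $C_i=\infty$ denotes a hard margin, with $\infty\cdot0=0$. A single hard example can confine $w$ to any polytope, using one wrong labeling per facet.

A MaxEnDNet minimizes $KL(p\|p_0)+R(\langle w\rangle_p)$ over distributions $p$. As Zhu and Xing (2009) show, this reduces to a problem in the posterior mean. For a factorized Gaussian prior with means $c_k$ and precisions $q_k>0$, the problem is

$$\text{P0 (Gaussian MaxEnDNet):}\qquad\min_w\ R(w)+\tfrac12\sum_kq_k(w_k-c_k)^2 .$$

The two sparse models are

$$\text{P1 ($L_1$-M$^3$N):}\qquad\min_w\ J(w)=R(w)+\|w\|_1,$$

$$\text{P2 (Laplace MaxEnDNet):}\qquad\min_w\ R(w)+\mathcal K(w),\qquad\mathcal K(w)=\sum_k\max_{|\eta|<1}\{\eta w_k+\ln(1-\eta^2)\}.$$

The quantity $\mathcal K(w)$ is the least divergence from the Laplace prior among distributions with mean $w$. Up to an additive constant it is the "KL-norm" of Zhu and Xing. We have set the scale of the prior to one by rescaling the features.

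Throughout, $\|\cdot\|$ is the Euclidean norm, and $x_S$ is $x$ with the coordinates outside $S$ set to zero. The letter $C$ without a subscript denotes absolute constants.

## 3. Learning from Gaussian Calls

### 3.1 The Model

**Definition 1 (Gaussian-call learner).** A learner is given $K$, an accuracy $\epsilon\in(0,1]$, and numbers $0<W\le U$. It is promised that P1 has a minimizer $w^\star$ with $\|w^\star\|_1\le W$ and $J(w^\star)\le U$. It accesses the data only through *calls*: it chooses $c\in\mathbb R^K$ and $q\in(0,\infty)^K$, and receives the exact solution $x$ of P0 together with $R(x)$. Its choices may depend in any way on earlier answers and on random coins. Its output $\hat w$ is *$\epsilon$-accurate* if $J(\hat w)\le J(w^\star)+\epsilon W$.

The algorithm of Zhu and Xing makes one call per iteration, with $c=0$. Proximal and splitting methods use nonzero means.

### 3.2 The $L_1$-Regularized M³N

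Our main result is the following.

**Theorem 2 (Randomized lower bound).** *There is an absolute constant $c_1>0$ with the following property. Let $K\ge2$, $\epsilon\in(0,1]$, and*

$$1\le n\le c_1\min\Big\{\Big(\frac K{\epsilon\ln K}\Big)^{1/3},\ \Big(\frac K{\ln K}\Big)^{1/2}\Big\}.$$

*For every randomized learner that makes at most $n$ calls, there is a network with $K$ features, $W=4n$ and $U=2K^2$ on which the learner is $\epsilon$-accurate with probability at most $0.1$.*

The proof occupies Sections 4 and 5. The next theorem shows that only logarithmic factors can be improved. Its proof combines established techniques and is given in Appendix A.

**Theorem 3 (Matching upper bound).** *Let $\Lambda=\ln(2KU/(\epsilon W))$. A deterministic learner is $\epsilon$-accurate on every closed convex $R\ge0$ after*

$$O\big(\min\{(K/\epsilon)^{1/3}\Lambda^4,\ \sqrt K\,\Lambda\}\big)$$

*calls.*

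### 3.3 Laplace MaxEnDNet and Other Penalties

In the corollaries, "requires" refers to randomized learners that succeed with probability above $0.1$ on every network. Both are proved in Appendix B.

**Corollary 4 (Cost of the Laplace prior).** *Solving P2 to within an additive error of one requires $\Omega(\sqrt{K/\ln K})$ calls, even when $U=2K^6$, and $O(\sqrt K\ln(2+U))$ calls suffice. Solving P2 to within a factor $3/2$ requires $\Omega((K/\ln K)^{1/3})$ calls.*

Thus no rule for updating the variances, randomized or not, trains every Laplace MaxEnDNet in a polylogarithmic number of M³N solves.

**Corollary 5 ($L_\alpha$ penalties).** *Let $1\le\alpha<2$. Minimizing $\|w\|_\alpha$ under hard margin constraints to within a factor two requires $\Omega(K^{(2-\alpha)/(2+\alpha)}/\sqrt{\ln K})$ calls.*

## 4. Networks with Hidden Relevant Features

### 4.1 Construction

The parameters are a positive multiple $T$ of four, a number $\rho\ge1$, and a number $\beta\in(0,1]$. Put

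$$A=10^5,\qquad r=\sqrt\rho,\qquad\theta=\frac rT,\qquad p=\frac AK\max\Big\{\rho T^2,\ \frac{\rho^2T}\beta\Big\}.$$

We assume that $p\ln K\le c_0$ for a sufficiently small absolute constant $c_0$. In particular, $K$ is large.

**Layers.** Start from the *pool* $P_0=\{1,\dots,K\}$. For $t=1,\dots,T$, draw $i_t$ uniformly from $P_{t-1}$, and let $e_t$ be the unit vector on coordinate $i_t$. Then, independently for each other $k\in P_{t-1}$, set

$$v_{t,k}=\begin{cases}-1/\rho&\text{with probability }A\rho^2/K,\\ \beta/\rho&\text{with probability }A\rho^2/(\beta K),\\0&\text{otherwise.}\end{cases}$$

The remaining entries of $v_t$ are zero. Define

$$S_t=\{i_t\}\cup\{k:v_{t,k}<0\},\qquad P_t=P_{t-1}\setminus(\{i_t\}\cup\operatorname{supp}v_t).$$

All the vectors $e_t$ and $v_t$ have disjoint supports.

The expected number of coordinates that ever leave the pool is at most $T+2pK\le3pK$. We *abort* as soon as the pool has fewer than $K/2$ elements, which has probability at most $6p$. All processes below are stopped at an abort, and an abort counts as a success for the learner.

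Condition on the first $t-1$ layers, and let $x$ be a fixed vector. Then $\mathbb E\,v_t^\top x=0$, and direct computation gives

$$\mathbb E(v_t^\top x)^2\le\frac{32p}{T^2}\quad\text{and}\quad\mathbb E\,x_{i_t}^2\le\frac{32p}{T^2}\qquad\text{if }\|x_{P_{t-1}}\|\le4r,\tag{1}$$

$$\mathbb E\|x_{S_t}\|^2\le2p\theta^2\|x\|^2,\qquad\mathbb E\|x_{P_{t-1}\setminus P_t}\|^2\le3p\|x\|^2 .\tag{2}$$

**The chain.** Layer $t$ contributes the margin constraint

$$a_t^\top w\ge1-\frac t{2T},\qquad a_t=e_t+v_t+2\sum_{j<t}v_j .\tag{3}$$

This constraint can be met by putting weight on feature $i_t$ or by moving along $v_t$. The sparse objective will prefer the first way. A quadratic usually prefers the second, because $\|v_t\|^2$ is of order $A$. Moving along $v_t$ also satisfies the later constraints, so they leave no trace in the answer.

**The polytope.** A call with a very large random mean would activate late constraints, so we must bound the weights. A Euclidean ball containing $\sum_te_t$ has radius $\sqrt T$, which is too large for our argument once $T$ exceeds $K^{1/3}$. We use a smaller ball, and allow the sets $S_1,S_2,\dots$ to be released from it in that order, each at a price.

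Fix a polyhedral norm $N$, independent of the layers, with $\|g\|\le N(g)\le(1+\delta)\|g\|$ for $\delta=K^{-4}$. Let $\mathcal B_t$ be the polytope with support function

$$h_t(g)=\max_{0\le s\le t}\Big\{(2r-\theta s)N(g)+\sum_{j\le s}N(g_{S_j})\Big\}.\tag{4}$$

Then $\mathcal B_0\subset\dots\subset\mathcal B_T$. Every $w\in\mathcal B_t$ satisfies $\|w_{P_t}\|\le2r(1+\delta)$ and $\|w\|_1\le K^2$.

**The networks.** Let $\mathcal F_t$ be the set of $w\in\mathcal B_t$ that satisfy the first $t$ constraints (3). It contains $e_1+\dots+e_t$. *Network $t$* has the loss

$$R_t(w)=(1-\beta)(K^2-\mathbf 1^\top w)\ \text{ on }\mathcal F_t,\qquad R_t(w)=\infty\ \text{ elsewhere}.$$

This loss is realized by one hard example and one soft example. It depends only on the first $t$ layers.

### 4.2 Hardness of Feature Selection

**Theorem 6 (Hidden feature).** *Suppose a randomized learner makes at most $T/4$ calls to network $T$ and outputs a set of at most $K/200$ features. The probability that the construction aborts or that this set contains $i_T$ is at most $0.1$.*

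We prove this in Section 5. The main theorem follows quickly.

**Proof of Theorem 2.** Take $T=4n$, $\beta=\max\{\epsilon,1/(16T)\}$ and $\rho=16\beta T$. Then $p=16A\max\{16\epsilon T^3,T^2\}/K$, so $p\ln K\le c_0$ when $c_1$ is small.

On $\mathcal F_T$, the objective $J$ differs by a constant from

$$V(w)=\|w\|_1-(1-\beta)\mathbf 1^\top w\ \ge\ \beta\sum_k(w_k)_++\sum_k(w_k)_-\ \ge\ \beta\|w\|_1 .$$

Since $V(\sum_te_t)=\beta T$, the promise holds with $W=T$ and $U=2K^2$. The same is true of every network $t\le T$. An $\epsilon$-accurate output satisfies

$$\hat w\in\mathcal F_T\quad\text{and}\quad V(\hat w)\le2\beta T.\tag{5}$$

The entries of $a_T-e_T$ lie in $[-2/\rho,\,2\beta/\rho]$. Hence (5) gives $(a_T-e_T)^\top\hat w\le2V(\hat w)/\rho\le1/4$, and constraint $T$ forces $\hat w_{i_T}\ge1/4$. Also $\|\hat w\|_1\le2T$. So the set $\{k:\hat w_k\ge1/4\}$ contains $i_T$ and has at most $8T\le K/200$ elements.

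By Theorem 6 and averaging over the layers, there is a non-aborted network on which (5) has probability at most $0.1$. ∎

## 5. Simulating a Randomized Learner

The linear part of $R_t$ is known, and we absorb it into the mean $c$. A call to network $t$ then minimizes $\frac12\sum_kq_k(x_k-c_k)^2$ over the polytope $\mathcal F_t$. A point $x\in\mathcal F_t$ is the answer if and only if there are multipliers $\lambda_s\ge0$, vanishing on the slack constraints, and a vector $g$ such that

$$q_k(x_k-c_k)=\sum_{s\le t}\lambda_sa_{s,k}-g_k\quad\text{for all }k,\qquad g^\top x=h_t(g).\tag{6}$$

We say that the answer *halts at $t$* if

$$(v_t-e_t)^\top x\ge-\frac1{4T}.\tag{7}$$

We first show that answers usually halt. We then show that a halted answer usually remains correct as further layers are added.

### 5.1 One New Layer Halts the Solver

**Lemma 7 (Halting).** *Fix the first $t-1$ layers and a call $(c,q)$. With probability at least $0.98-Cp$ over layer $t$, the answer of network $t$ halts at $t$.*

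The answer depends on layer $t$, so (1) cannot be applied to it directly. We show that the harmful part of this dependence passes through a single scalar.

**Proof.** Write $P=P_{t-1}$, $S=S_t$, $i=i_t$, $v=v_t$, $e=e_t$ and $a=e+v$. For $\kappa\ge0$, define a vector supported on $P$ by

$$\xi_k(\kappa)=\frac{q_kc_k}{q_k+\kappa}.$$

Let $\kappa_0$ be the least $\kappa\ge0$ with $\|\xi(\kappa)\|\le4r$, and put $\xi^0=\xi(\kappa_0)$. This vector does not depend on layer $t$.

*Step 1: four likely events.* Order $P$ by decreasing $q_k$, breaking ties in a fixed way. Consider these events.

- (E1) At least $3\rho^2$ coordinates $k\in S\setminus\{i\}$ have $q_k\le q_i$.
- (E2) $\|\xi^0_{P\setminus P_t}\|\le r$.
- (E3) $\|\xi^0_S\|\le\theta r/7$.
- (E4) The number $\xi^0_i$ and every partial sum of $\sum_kv_k\xi^0_k$, in the chosen order, are at most $1/(16T)$ in absolute value.

With probability at least $0.989$, at least $K/200$ coordinates follow $i$ in the order. In that case the number of them that enter $S$ is binomial with mean at least $500\rho^2$. By Chebyshev's inequality, it is below half its mean with probability at most $0.008$. Thus (E1) fails with probability at most $0.02$.

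Events (E2) and (E3) fail with probability at most $Cp$, by (2) and Markov's inequality. The same holds for (E4), by (1) and Kolmogorov's maximal inequality applied conditionally on $i$. We now assume all four events and derive (7).

*Step 2: the form of the answer on $P$.* Let $(x,g,\lambda_1,\dots,\lambda_t)$ satisfy (6), and put $\lambda=\lambda_t$. We claim that there are numbers $0\le\kappa'\le\kappa$ and a vector $\tilde x$ supported on $P$ with the following properties. Writing $\kappa_k=\kappa'$ on $S$ and $\kappa_k=\kappa$ on $P\setminus S$,

$$g_k=\kappa_k\tilde x_k\ \ (k\in P),\qquad\|x_P-\tilde x\|\le\zeta:=\frac1{42T\sqrt K},\qquad\|\tilde x_{P_t}\|\le\tfrac52r,\tag{8}$$

and

$$\kappa'<\kappa\ \Longrightarrow\ \|g_S\|\ge\kappa\theta r/2 .\tag{9}$$

If $g=0$, take $\kappa=\kappa'=0$ and $\tilde x=x_P$.

Otherwise, $x$ is a subgradient of $h_t$ at $g$, and hence a convex combination of subgradients of the maximal terms in (4). The sets $S_j$ with $j<t$ do not meet $P$. Therefore

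$$x_P=\nu u_P+\sigma u'_S,$$

where $\nu\in[r,2r]$, $\sigma\in[0,1]$, $u\in\partial N(g)$ and $u'\in\partial N(g_S)$. Moreover, $\sigma>0$ only if the term $s=t$ is maximal. Comparing that term with the term $s=t-1$ then gives $N(g_S)\ge\theta N(g)$.

Any $u\in\partial N(g)$ has $\|u\|\le1+\delta$ and $u^\top g\ge\|g\|$. It is therefore within distance $\sqrt{3\delta}$ of $g/\|g\|$, and likewise for $u'$ when $\sigma>0$. Set

$$\tilde x=\nu\frac{g_P}{\|g\|}+\sigma\frac{g_S}{\|g_S\|},\qquad\kappa=\frac{\|g\|}\nu,\qquad\frac1{\kappa'}=\frac1\kappa+\frac\sigma{\|g_S\|},$$

omitting the terms in $\sigma$ when $\sigma=0$. Since $rT\le\sqrt K$, we have $(2r+1)\sqrt{3\delta}\le\zeta$, which proves (8). If $\kappa'<\kappa$, then $\sigma>0$ and $\|g_S\|\ge\theta\|g\|/2\ge\kappa\theta r/2$, which proves (9).

On $P$, the vectors $a_s$ with $s<t$ vanish and $a_t$ equals $a$. For $k\in P$, put

$$m_k=\frac1{q_k+\kappa_k},\qquad\tilde\xi_k=\frac{q_k(c_k-x_k+\tilde x_k)}{q_k+\kappa}.$$

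Then $\|\tilde\xi-\xi(\kappa)\|\le\zeta$, and (6) becomes

$$\tilde x_k=m_k\big(\lambda a_k+(q_k+\kappa)\tilde\xi_k\big)=\tilde\xi_k+m_k\big(\lambda a_k+(\kappa-\kappa_k)\tilde\xi_k\big).\tag{10}$$

*Step 3: the background is small.* On $P_t$ we have $\tilde\xi=\tilde x$, so $\|\xi(\kappa)_{P_t}\|\le3r$. Suppose $\kappa<\kappa_0$. Then $\|\xi^0\|=4r$, and $\|\xi^0_{P_t}\|\le3r$ because each $|\xi_k(\cdot)|$ is nonincreasing. This contradicts (E2). Hence $\kappa\ge\kappa_0$.

It follows that $\xi_k(\kappa)=\xi^0_k\,(q_k+\kappa_0)/(q_k+\kappa)$, with factors that lie in $(0,1]$ and are nonincreasing along our order. Summation by parts with (E4), and then (E3) with $\theta r\ge1/T$, give

$$|(v-e)^\top\xi(\kappa)|\le\frac1{8T},\qquad\|\tilde\xi_S\|\le\frac{\theta r}7+\zeta\le\frac{\theta r}6 .\tag{11}$$

*Step 4: the response has the right sign.* Let $ma$ denote the vector with entries $m_ka_k$. Since $|v_k-e_k|=|a_k|$, equation (10) and the Cauchy–Schwarz inequality give

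$$(v-e)^\top(\tilde x-\tilde\xi)\ge\lambda\Big(\sum_km_kv_k^2-m_i\Big)-(\kappa-\kappa')\,\|(ma)_S\|\,\|\tilde\xi_S\| .\tag{12}$$

Suppose $\kappa'<\kappa$. On $S$ we have $\kappa'm_k(q_k+\kappa)\le\kappa$. By (8), (9) and (10),

$$\kappa\theta r/2\le\|g_S\|\le\lambda\kappa'\|(ma)_S\|+\kappa\|\tilde\xi_S\| .$$

With (11), this yields $\kappa\|\tilde\xi_S\|\le\frac12\lambda\kappa'\|(ma)_S\|$. As $\kappa'm_k\le1$ on $S$, the quantity subtracted in (12) is at most

$$\tfrac12\lambda\kappa'\|(ma)_S\|^2\le\tfrac12\lambda\Big(\sum_km_kv_k^2+m_i\Big).$$

This bound also holds when $\kappa'=\kappa$, since that quantity is then zero. Therefore

$$(v-e)^\top(\tilde x-\tilde\xi)\ge\tfrac12\lambda\Big(\sum_km_kv_k^2-3m_i\Big)\ge0 .$$

The last inequality holds because (E1) supplies at least $3\rho^2$ coordinates with $v_k^2=\rho^{-2}$ and $m_k\ge m_i$.

Finally, $\|v-e\|\le\sqrt K$. So (8) and (11) give $(v-e)^\top x\ge-1/(8T)-2\zeta\sqrt K\ge-1/(4T)$. ∎

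### 5.2 Halted Answers Persist

Let $x$ be an answer of network $t$ that halts at $t$, and fix a vector $g$ as in (6). We say that $(x,g)$ *expires* at the first $s\in(t,T]$ at which one of the following fails:

$$a_s^\top x\ge1-\frac s{2T},\qquad\sum_{t<j\le s}N(g_{S_j})\le\theta(s-t)N(g).\tag{13}$$

If the pair has not expired by time $s$, then $x\in\mathcal F_s$ and $h_s(g)=h_t(g)$. In that case (6) shows that $x$ is also the exact answer of network $s$.

Define the *delay* $D$ to be $s-t$ if the pair expires at $s$, and zero if it never expires.

**Lemma 8 (Persistence).** *Conditionally on the first $t$ layers, $\mathbb E\,D\le Cp\ln K$.*

**Proof.** We show that $\Pr(\tau\le D<2\tau)\le Cp/\tau$ for every integer $\tau\ge1$. Summing over the powers of two up to $T$ then proves the lemma.

Let $M_s=\sum_{t<j\le s}v_j^\top x$, which is a martingale. For $s>t$,

$$(a_s-a_t)^\top x=(v_t-e_t)^\top x+x_{i_s}+M_s+M_{s-1}.$$

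The point $x$ satisfies constraint $t$ and (7). So if the first condition in (13) fails, one of $|x_{i_s}|$, $|M_s|$ and $|M_{s-1}|$ exceeds $(s-t)/(12T)$. By (1), a union bound and Doob's inequality, this happens for some $s-t\in[\tau,2\tau)$ with probability at most

$$2\cdot2\tau\cdot\frac{32p}{T^2}\cdot\Big(\frac{12T}\tau\Big)^2\le\frac{Cp}\tau .$$

The second condition always holds if $g=0$. Otherwise let $Y_j=\|g_{S_j}\|/\|g\|$. A failure with $s-t\in[\tau,2\tau)$ implies

$$\sum_{t<j<t+2\tau}Y_j>\theta\tau/2 .$$

By (2), each $Y_j$ has conditional second moment at most $2p\theta^2$, and hence conditional mean at most $\theta/8$. After the conditional means are subtracted, the sum is a martingale with variance at most $4p\theta^2\tau$, and it must exceed $\theta\tau/4$. This has probability at most $64p/\tau$. ∎

### 5.3 Simulation with Rollback

Lemma 8 allows many answers to expire during a run, so a union bound over the calls is of no use. Conditioning on the true answers is also awkward, because every unlucky probe tells the learner something about the later layers. We avoid both difficulties by running the learner on provisional answers and undoing the run when one of them expires.

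Fix the learner's coins, and pad its run to exactly $n=T/4$ calls.

> **Algorithm 1 (Simulation with rollback).** Start with an empty stack of records. For $t=1,\dots,T$:
>
> **Step 1.** If $t\le T/2$ and the stack holds fewer than $n$ records, prepare the call that the learner makes after receiving the answers on the stack.
>
> **Step 2.** Draw layer $t$.
>
> **Step 3.** If some record on the stack expires at $t$, remove the lowest such record and all records above it. Otherwise, if a call was prepared and its answer $x$ in network $t$ halts at $t$, push the record $(x,g)$.

By induction, after round $t$ the stack is an initial segment of the learner's true run on network $t$. Each call is prepared before the new layer is drawn, and each record pushed in round $t$ depends only on the first $t$ layers. Lemmas 7 and 8 therefore apply with no further conditioning.

**Proof of Theorem 6.** Let $D_t$ be the delay of the record pushed in round $t$, whether or not that record is removed earlier for another reason. Put $D_t=0$ if nothing is pushed.

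Call round $u$ *spoiled* if its prepared call has an answer that does not halt, or if $t\le u\le t+D_t$ for some $t$ with $D_t\ge1$. By Lemmas 7 and 8, the expected number of spoiled rounds is at most

$$\frac T2(0.02+Cp)+2\sum_{t\le T/2}\mathbb E\,D_t\ \le\ \frac T2(0.02+Cp\ln K)\ \le\ 0.02\,T .$$

So, with probability at least $0.92-6p$, there is no abort and at most $T/4$ rounds are spoiled.

Consider an unspoiled round $u\le T/2$. No record pushed in round $u$ or earlier expires at time $u$ or later. Hence nothing is removed in round $u$, a record is pushed unless the stack is full, and every record then on the stack stays there forever. After $T/4$ unspoiled rounds, the stack is therefore full and permanent. On the event above, the learner's runs on network $T/2$ and network $T$ coincide.

The output on network $T/2$ depends only on the first $T/2$ layers. Unless the construction aborts, $i_T$ is drawn later, uniformly from at least $K/2$ coordinates. That output thus contains $i_T$ with probability at most $0.01$.

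The total probability of success is at most $0.08+6p+0.01\le0.1$. Averaging over the coins completes the proof. ∎

## 6. Related Work

Learning under a Laplace prior through a sequence of Gaussian problems rests on the scale-mixture representation used by Figueiredo (2003) and by Zhu and Xing (2009). Closely related wrappers appear in sparse recovery (Daubechies et al., 2010) and in multiple kernel learning (Rakotomamonjy et al., 2008). Theorem 2 is a worst-case statement. It is compatible with fast convergence under assumptions such as the null space property.

When the constraints are affine, a call is a weighted least-squares solve. Building on Christiano et al. (2011), Ene and Vladu (2019) solve $L_1$ and $L_\infty$ regression with $\tilde O(K^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ solves. Carmon et al. (2020) obtain the same leading term for $L_\infty$ regression by ball acceleration. Adil, Kyng, Peng and Sachdeva (2024) solve $L_{\alpha'}$ regression with about $K^{(\alpha'-2)/(3\alpha'-2)}$ solves. For $\alpha'$ conjugate to $\alpha$, this is the exponent in Corollary 5. Lee and Sidford (2014) and Jambulapati et al. (2022) replace $K$ by the rank, using leverage scores.

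The short-step half of Theorem 3 is the method of Kojima et al. (1989), applied with a convex loss as in proximal path-following (Tran-Dinh et al., 2014). The other half runs the accelerated Newton scheme of Doikov (2023) inside a long-step barrier method.

Lower bounds from chains of hidden linear pieces go back to Nemirovski and Yudin (1983) and Nemirovski (1994). Woodworth and Srebro (2016) handle randomized algorithms with Euclidean proximal oracles for the terms of a finite sum. Carmon et al. (2020) and Adil, Bullins, Jambulapati and Sidford (2024) prove lower bounds for ball and proximal oracles whose norm is fixed in advance. In our model the learner chooses the metric, and may make the regularization arbitrarily weak or strong on each coordinate. We know of no earlier polynomial lower bound for randomized learners with exact calls of this kind.

Two of our devices have precedents. The polytope $\mathcal B_T$ plays a role like that of the wall function of Bubeck et al. (2019), which raised an exponent from $1/3$ to $1/2$ in parallel optimization. Their construction relies on dense random directions. Algorithm 1 is in the spirit of rewinding after errors in interactive coding (Schulman, 1996).

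## 7. Conclusions and Future Work

We have determined, up to logarithms, the cost of learning a sparse max-margin network from a solver for the Gaussian one. It is $K^{1/3}$ calls at constant accuracy, grows as $(K/\epsilon)^{1/3}$, and levels off at $\sqrt K$ when $\epsilon$ reaches $K^{-1/2}$. Randomization does not change these exponents, and the difficulty already lies in finding the relevant features.

The lower bound concerns methods that treat the solver as a black box and use factorized priors. The hard networks use a base potential and a hard margin, and we do not claim that they have small treewidth. Our proof does not cover priors with full covariance, many calls made in parallel, or purely affine constraints. The randomized complexity in each of these settings is a natural next question.

## Appendix A. Proof of Theorem 3

### A.1 Duality

Fix $b\ge1$ and let $m=2K$. For $z\in\mathbb R^m$, indexed by $i=(k,\pm)$, and for $\eta\in\mathbb R^K$, define

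$$w(z)_k=z_{k+}-z_{k-},\qquad s(\eta)_{k\pm}=b\mp\eta_k,$$

$$G(z)=R(w(z))+b\,\mathbf 1^\top z,\qquad\mathcal D(\eta)=\inf_w\{R(w)+\eta^\top w\}.$$

Call $(w,\eta)$ *matched* if $w$ attains this infimum, or equivalently if $-w\in\partial(-\mathcal D)(\eta)$. Then

$$G(z)\ge\mathcal D(\eta)+z^\top s(\eta),\quad\text{with equality if }(w(z),\eta)\text{ is matched.}\tag{14}$$

Any two matched pairs satisfy $(w-w')^\top(\eta-\eta')\le0$. A call returns the matched pair with $\eta_k=q_k(w_k-c_k)$. Thus one call minimizes $-\mathcal D$ plus any separable, strictly convex quadratic in $\eta$.

### A.2 Short Steps

Take $b=1$. Products and quotients of vectors are taken coordinatewise. We maintain $z>0$ and $s=s(\eta)>0$ such that $(w(z),\eta)$ is matched and $\|zs/\mu-\mathbf 1\|\le1/4$.

To start, let $\mu=6U+1$, make the call $c=0$, $q_k=1/(2\mu)$, and set $z_{k\pm}=\mu(1\pm\eta_k)$. Comparing the answer with $w^\star$ in P0 gives $\mu\|\eta\|^2\le U$. Hence $\|zs/\mu-\mathbf 1\|\le\sqrt2\|\eta\|^2\le1/4$.

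Now let $(1-1/(8\sqrt m))\mu\le\mu'\le\mu$. The equations

$$s\,\Delta z+z\,\Delta s=\mu'\mathbf 1-zs$$

make each new $w_k$ an increasing affine function of the new $\eta_k$. One call therefore finds a matched pair that solves them. Monotonicity gives $\Delta z^\top\Delta s\ge0$, and so

$$\|\Delta z\,\Delta s\|\le\tfrac12\big\|(\mu'\mathbf 1-zs)/\sqrt{zs}\big\|^2\le\tfrac3{32}\mu\le\tfrac14\mu' .$$

At a fraction $a\in[0,1]$ of the step, the products equal $(1-a)zs+a\mu'\mathbf 1+a^2\Delta z\Delta s>0$. So positivity is preserved, and the invariant holds at $\mu'$.

Since $\|\eta\|_\infty\le1$, we have $\mathcal D(\eta)\le J(w^\star)$. By (14), $J(w(z))-J(w^\star)\le z^\top s\le2m\mu$. Thus $O(\sqrt K\Lambda)$ calls suffice.

### A.3 An Accelerated Subroutine

The next lemma follows Doikov (2023). We prove the form that we need.

**Lemma 9.** *Let $H$ be closed, proper and convex. Let $\Phi(x)=\sum_k\phi_k(x_k)$ satisfy $|\phi_k'''|\le\phi_k''\le B$ and $\|\nabla\Phi\|\le B$. Suppose $F=H+\Phi$ has a minimizer $x^\star$ with $\|x^\star\|\le d$, where $2\le d\le B$. Then $O(d^{2/3}\ln^2B)$ minimizations of $H$ plus a separable, strictly convex quadratic yield $x$ and $H'(x)\in\partial H(x)$ with $\|H'(x)+\nabla\Phi(x)\|\le1/B$.*

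**Proof.** Each minimization supplies a subgradient of $H$ at its output.

*Gradient steps.* Let $x^+$ minimize $H(\cdot)+\nabla\Phi(x)^\top(\cdot)+\frac B2\|\cdot-x\|^2$. The standard proximal gradient inequality is

$$F(x^+)+\tfrac B2\|y-x^+\|^2\le F(y)+\tfrac B2\|y-x\|^2\quad\text{for all }y.$$

Taking $y=x$ shows that the residual at $x^+$ is at most $B\|x^+-x\|\le\sqrt{2B(F(x)-F(x^\star))}$. It therefore suffices to reach objective error $1/(2B^3)$.

*Outer loop.* Let $\gamma=\frac12d^{-2/3}$, $A_j=(1-\gamma)^{-j}/B$ and $n=\lceil\gamma^{-1}\ln(3d^2B^4)\rceil$. Start from $x_0=v_0=0^+$. For $j<n$, find $v_{j+1}$ at which the function

$$\gamma A_{j+1}H(v)+A_{j+1}\Phi\big((1-\gamma)x_j+\gamma v\big)+\tfrac\lambda2\|v-v_j\|^2,\tag{15}$$

with $\lambda=1$, has a subgradient of norm at most $1/(2n)$. Set $x_{j+1}=(1-\gamma)x_j+\gamma v_{j+1}$.

Let $E_j=A_j(F(x_j)-F(x^\star))+\frac12\|v_j-x^\star\|^2$, so that $E_0\le d^2/2$. Convexity gives

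$$A_{j+1}F(x_{j+1})\le A_jF(x_j)+\gamma A_{j+1}\Big[F(x^\star)+\big(H'(v_{j+1})+\nabla\Phi(x_{j+1})\big)^\top(v_{j+1}-x^\star)\Big],$$

and hence

$$E_{j+1}+\tfrac12\|v_{j+1}-v_j\|^2\le E_j+\frac{\|v_{j+1}-x^\star\|}{2n}.$$

Summing shows first that $\max_j\|v_j-x^\star\|\le2d$, and then that

$$E_n+\tfrac12\sum_j\|v_{j+1}-v_j\|^2\le\tfrac32d^2 .\tag{16}$$

Since $A_n\ge3d^2B^3$, the point $x_n$ has the required error.

*Inner loop.* Let $\Psi$ be the middle term of (15). Suppose (15) has a known subgradient of norm $g$ at $v$, and that $\nu=\gamma g/\lambda\le1$. Replace $\Psi$ by its quadratic Taylor model and minimize. By monotonicity of $\partial H$, the step $\Delta$ satisfies

$$\Delta^\top\nabla^2\Psi(v)\Delta+\lambda\|\Delta\|^2\le g\|\Delta\| .$$

In particular $\gamma\|\Delta\|\le1$. The new residual is the Taylor remainder of $\nabla\Psi$, which is at most $\gamma\Delta^\top\nabla^2\Psi(v)\Delta\le\gamma g^2/(4\lambda)$. So this Newton step replaces $\nu$ by at most $\nu^2/4$.

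Begin at $v=v_j$ with $\lambda=\max\{1,\gamma g\}$. This value is $B^{O(1)}$, because the previous step's optimality condition bounds $H'(v_j)$. After each Newton step, multiply $\lambda$ by $1-1/(4+4\gamma\|v-v_j\|)$, stopping at $\lambda=1$. This keeps $\nu\le1$.

The distance from $v_j$ to the minimizer of (15) is nonincreasing in $\lambda$, and $v$ is within $g/\lambda\le1/\gamma$ of that minimizer. Hence $\gamma\|v-v_j\|\le\gamma\|v_{j+1}-v_j\|+2$ throughout. Including the final quadratic convergence, the inner loop takes $O((1+\gamma\|v_{j+1}-v_j\|)\ln B)$ steps.

By (16) and the Cauchy–Schwarz inequality, the total is $O((n+\gamma d\sqrt n)\ln B)=O(d^{2/3}\ln^2B)$. ∎

### A.4 Long Steps

Take $b=1+\epsilon$, and write $J^\star=J(w^\star)$. Then

$$G(z)\ge J^\star+\epsilon\mathbf 1^\top z\ \text{ for }z\ge0,\qquad\min_{z\ge0}G(z)\le J^\star+\epsilon W.\tag{17}$$

We maintain $\mu,\ell,\bar z,\bar s,\bar\eta$ such that

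- (a) $G(z)\ge\ell+z^\top\bar s$ for all $z\ge0$;
- (b) $\bar z_i\bar s_i\ge\mu$ for all $i$, and $G(\bar z)-\ell\le16m\mu$;
- (c) $\epsilon/12\le\bar s_i\le5$ and $|s(\bar\eta)_i|\le2\bar s_i$ for all $i$.

To run a phase, the learner needs only $\mu$, $\bar s$ and $\bar\eta$. Initially $\mu=U/m$, $\ell=0$, $\bar s=b\mathbf 1$, $\bar\eta=0$ and $\bar z_{k\pm}=(w^\star_k)_\pm+\mu$. Each phase halves $\mu$, and we run phases while $m\mu\ge\epsilon W$.

*A softened barrier.* Put

$$L=10\ln(34m),\qquad\varphi(t)=\frac1{34m}+\frac1L\ln(1+e^{Lt}),\qquad\psi'=-\frac1\varphi .$$

Then $t_+\le\varphi(t)\le t_++1/4$. Since $0\le\varphi''\le L\varphi'$ and $0\le\varphi'\le L\varphi$, we have $|\psi'''|\le2L\psi''$. Write $t_i=s(\eta)_i/\bar s_i$ and $\Phi(\eta)=\sum_i\psi(t_i)$. A phase finds a matched pair with

$$\|w/\mu-\nabla\Phi(\eta)\|_\infty\le1/100 .\tag{18}$$

*Consequences of (18).* For such a pair, we can write $w=w(z)$ with

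$$z_i=\frac\mu{\bar s_i}\Big(\frac1{\varphi(t_i)}+\omega_i\Big),\qquad0\le\omega_i\le\frac1{20}.$$

Let $s=s(\eta)$ and $\pi_i=\bar z_i\bar s_i/\mu$. By (a) and (b), $\pi_i\ge1$ and $\sum_i\pi_i\le16m$. By (14), (a) and (b),

$$z^\top\bar s+\bar z^\top s\le z^\top s+16m\mu .$$

With $\tau=\max_i(t_i)_-$, this gives

$$\sum_i\frac{1-t_i}{\varphi(t_i)}+\frac{19}{20}\sum_i(t_i)_+\le16m(1+\tau).$$

Each term of the first sum is at least $-1$. If $\tau>0$, it follows that $1/\varphi(-\tau)\le17m$, and hence that $e^{-L\tau}\ge1/(34m)$. We conclude that

$$t_i\ge-\tfrac1{10},\qquad\sum_i(t_i)_+\le20m,\qquad z^\top s\le2m\mu .\tag{19}$$

Since $s_{k+}+s_{k-}\le4$, we also have $s_i\le4.5$ and $t_i\le54/\epsilon$.

*Restoring the invariants.* Set $\mu'=\mu/2$, $\bar z'=z$, $\bar\eta'=\eta$, and

$$\bar s'=\tfrac23s+\tfrac14\bar s+\tfrac\epsilon{12}\mathbf 1,\qquad\ell'=\tfrac23\mathcal D(\eta)+\tfrac14\ell+\tfrac1{12}J^\star .$$

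Property (a) follows by averaging (14), the old (a), and (17). By (19), $\frac23t_i+\frac14\ge\frac23\big((t_i)_++\frac14\big)\ge\frac23\varphi(t_i)$. This gives (c) and the first part of (b).

For the second part of (b), we have $G(z)-\mathcal D(\eta)\le2m\mu$ and

$$G(z)-\ell\le z^\top s+16m\mu-\bar z^\top s\le19.6\,m\mu .$$

Since $\ell\le J^\star+\epsilon W$, also $G(z)-J^\star\le20.6\,m\mu$. The weighted average of these three bounds is below $8m\mu=16m\mu'$.

After the last phase, $J(w(\bar z))\le G(\bar z)\le J^\star+17\epsilon W$. Running the method with $\epsilon/17$ gives the required accuracy.

*Cost of a phase.* By (14), the function $-\mathcal D/\mu+\Phi$ is at least a constant plus $\sum_i(\pi_it_i+\psi(t_i))$. This is coercive because $1\le\pi_i<34m$. So a minimizer exists, and it belongs to a matched pair that satisfies (18) with zero error. In particular it obeys (19).

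Change variables to

$$x_k=\frac{2L(\eta_k-\bar\eta_k)}{\min\{\bar s_{k+},\bar s_{k-}\}}.$$

In these variables $|\phi_k'''|\le\phi_k''$. By (c) and (19), the minimizer has squared norm at most

$$4L^2\sum_i(|t_i|+2)^2=O(L^2m/\epsilon).$$

Lemma 9, with $B$ a sufficiently large polynomial in $m/\epsilon$, now attains (18) in $O((K/\epsilon)^{1/3}\Lambda^3)$ calls. There are $O(\Lambda)$ phases. ∎

## Appendix B. Proofs of the Corollaries

### B.1 Proof of Corollary 4

*Upper bound.* Run Appendix A.2 down to $\mu=1$. For $z_i>0$, the inequality $\ln s\le z_is-1-\ln z_i$ gives

$$\mathcal K(w(z))\le\sum_i(z_i-1-\ln z_i).$$

The optimal value of P2 is at least $\mathcal D(\eta)+\sum_i\ln s_i$. By (14), the error of $w(z)$ is therefore at most

$$\sum_i\big(z_is_i-1-\ln(z_is_i)\big)\le\|zs-\mathbf 1\|^2\le1/16 .$$

*Lower bounds.* Take the networks from the proof of Theorem 2, and replace $R_T(w)$ by $K^4R_T(w/K^4)$. A call to the new network can be simulated by one call to the old.

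Every feasible $w$ now has $\|w\|_1\le K^6$. Choosing $\eta=\pm(1-K^{-4})$ in the definition of $\mathcal K$ gives

$$\|w\|_1\ge\mathcal K(w)\ge\|w\|_1-K^2-4K\ln K\ge\|w\|_1-2K^2 .$$

Take $\beta=1/(16T)$. If $w$ solves P2 with additive error one, then $w/K^4$ has error at most $(2K^2+1)/K^4\le\beta T$ for the old P1, so it satisfies (5). Here $T$ may be of order $\sqrt{K/\ln K}$.

Now take $\beta=1$, so that the loss vanishes on the feasible set. A factor-$3/2$ solution has $\|w\|_1\le\frac32K^4T+2K^2$, so $w/K^4$ again satisfies (5). Here $T$ may be of order $(K/\ln K)^{1/3}$. ∎

### B.2 Proof of Corollary 5

Take $\beta=1$ and $\rho=16K^{1-1/\alpha}T^{1/\alpha}\ge T$. Then

$$p=256A\,K^{1-2/\alpha}T^{1+2/\alpha}.$$

So $p\ln K\le c_0$ when $T$ is at most a small constant times $K^{(2-\alpha)/(2+\alpha)}/\sqrt{\ln K}$.

The feasible point $\sum_te_t$ has $L_\alpha$ norm $T^{1/\alpha}$, so a factor-two solution has $\|\hat w\|_\alpha\le2T^{1/\alpha}$. Consequently

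$$(a_T-e_T)^\top\hat w\le\frac2\rho K^{1-1/\alpha}\|\hat w\|_\alpha\le\frac14,$$

and constraint $T$ gives $\hat w_{i_T}\ge1/4$. At most $64T\le K/200$ coordinates are that large, and Theorem 6 applies. ∎
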